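# Detecting communities against a connected latent geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the block latent-space model, communities differ from geometry in that the labels are discrete while the latent space is connected. We ask when this difference is visible in a single network whose latent space, kernel and positions are all unknown. For degrees of order $n^\gamma$ with $0<\gamma<1$ and geometries of dimension $\Delta$, we determine the minimax detection boundary whenever $\gamma\Delta\neq1$. If $\gamma\Delta<1$, it has the Kesten–Stigum order. If $1<\gamma\Delta\le2$, there is a sharp threshold at signal-to-noise ratio $2(\gamma\Delta-1)\ln n$. If $\gamma\Delta>2$, the contrast between the communities must exceed $n^{-1/\Delta}$, which is polynomially above the threshold for exact recovery. A block model may then be clustered without a single error although no test can establish that its communities exist.

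## 1. Introduction

Suppose that the spectral embedding of a friendship network falls into two well-separated groups. The population may consist of two communities. It may also be a single community living in two towns that are joined by a thinly populated valley. The first explanation involves a discrete attribute of the nodes, and the second involves only their positions.

The *block latent-space model* of Avrachenkov, Sibemberg and Van Werde [1] makes this distinction precise. Its edge probabilities are the product of a geometric kernel and a block matrix. The latent space is connected and the kernel is $L^2$-continuous, so the labels cannot be absorbed into the positions. It is shown in [1] that a density-based spectral algorithm recovers the communities for any fixed geometry of this kind.

That result presupposes that there are communities. Our goal is to understand when the network can establish this. We test the null hypothesis of pure geometry against the alternative of geometry together with two communities. The usual evidence for communities, such as an outlying eigenvalue or an excess of short cycles, is of no use because geometry also produces it. The evidence has to be an absence: if a connected space is divided in two, then some nodes lie between the parts.

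Theorem 3.1 locates the detection boundary and finds three regimes. In two of them, detection is harder than almost exact recovery in the stochastic block model, and in one it is much harder than exact recovery. This reverses the familiar order of these problems. The lower bound holds even when the alternative has no geometry, while the test has power under every bounded measurable geometry with degrees bounded below.

The main difficulty is that the intermediate nodes can be far fewer than the nodes that look intermediate because of noise. Counting them requires label estimates whose errors are almost uncorrelated with the unknown geometry. We obtain these from a voting rule with an antiperiodic response, which cancels the geometric bias. Our results are information-theoretic, and the test includes an exhaustive search.

### Additional literature

Against an Erdős–Rényi null, two communities become detectable at the Kesten–Stigum threshold [2, 3]. Degree-corrected nulls, which are the rank-one geometries, are treated in [4, 5]. Geometry has been tested against the Erdős–Rényi graph in [6] and, for general kernels, in [7, 8]. Work on geometric block models such as [1, 9, 10] concerns recovery. We know of no earlier detection boundary for communities against a nonparametric class of connected geometries.

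The logarithmic regime is related to the sparse mixture problem of Ingster [11] and Donoho and Jin [12]. Volume conditions like our Assumption 2.2, and lower bounds based on a region that the sample misses, are standard in topological inference from observed points [13, 14]. Unbiased estimation of polynomials and trigonometric polynomials is a classical device in functional estimation [15].

### Outline

Section 2 defines the testing problem. Section 3 gives the detection boundary and Section 4 describes the test. Proofs are in Sections 5 to 7.

## 2. Model definition and assumptions

Fix $\gamma\in(0,1)$ and $M\ge2$, and let $\rho=n^{\gamma-1}$. A *geometry* is a probability space $(\mathcal X,\mu)$ with a symmetric measurable kernel $K:\mathcal X^2\to[0,M]$ such that
$$d(x):=\int K(x,y)\,\mathrm d\mu(y)\ge1\qquad\text{for all }x.$$
Let $\mathcal K$ be the class of all geometries.

The $n$ nodes have independent *types* $z_v=(X_v,\sigma_v)$ with law $\nu=\mu\otimes\mathrm{Unif}\{\pm1\}$. Given the types, the edges are independent and
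$$\mathbb P(A_{vw}=1\mid z)=\rho\,K(X_v,X_w)\,(1+\theta\sigma_v\sigma_w).$$
We denote the law of the graph by $\mathbb P_{K,\theta}$. Up to rescaling, this is the model of [1] with *contrast* $\theta=(a-b)/(a+b)$, which we take in $[0,1]$. The *signal-to-noise ratio* is
$$\lambda:=n\rho\theta^2 .$$

### 2.1. Assumptions

Fix $\Delta\ge1$ and $c_*\in(0,1]$. Write $\varrho(x,x')=\|K(x,\cdot)-K(x',\cdot)\|_{L^2(\mu)}$. The first assumption comes from [1], and the second quantifies the requirement there that $\mu$ has full support.

**Assumption 2.1.** The set $\mathcal X$ is a compact connected subset of a Euclidean space, and $x\mapsto K(x,\cdot)$ is continuous into $L^2(\mu)$.

**Assumption 2.2.** For all $x\in\mathcal X$ and $r\in(0,1]$, we have $\mu\{x':\varrho(x,x')\le r\}\ge c_*r^\Delta$.

Let $\mathcal G_\Delta\subset\mathcal K$ consist of the geometries that satisfy both. For $\theta=\theta_n>0$, the minimax risk over randomized tests $\phi$ is
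$$\mathcal R_n=\inf_\phi\Big\{\sup_{K\in\mathcal G_\Delta}\mathbb P_{K,0}(\phi=1)+\sup_{K\in\mathcal K}\mathbb P_{K,\theta}(\phi=0)\Big\}.$$

**Example 2.3.** If $\varrho(x,x')\le C\|x-x'\|^\alpha$ and Euclidean balls of radius $r\le1$ centered in $\mathcal X$ have measure at least $cr^D$, then one may take $\Delta=D/\alpha$. The kernel $\mathbb 1\{\|x-y\|\le R\}$ on the unit square has $\Delta=4$ after rescaling. The $\alpha$-Hölder graphons on $[0,1]$, studied in [16], have $\Delta=1/\alpha$ for $\alpha\le1$.

**Example 2.4 (The bridge).** For $\theta\le1/2$, let $p=(2\theta)^\Delta$ and
$$\mathcal X=[-1,1],\qquad \mu=(1-p)\,\mathrm{Unif}\{\pm1\}+p\,\mathrm{Unif}[-1,1],\qquad K_{\rm br}(x,y)=1+\theta xy .$$
Here $d\equiv1$ and $\varrho(x,x')\le\theta|x-x'|$. A $\varrho$-ball of radius $r\le2\theta$ has measure at least $pr/(2\theta)\ge r^\Delta$, and larger balls equal $\mathcal X$. Hence $K_{\rm br}\in\mathcal G_\Delta$.

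## 3. The detection boundary

**Theorem 3.1.** *The following hold as $n\to\infty$.*

**(a)** *Let $\gamma\Delta<1$. Then $\mathcal R_n\to1$ if $\lambda\to0$, and $\mathcal R_n\to0$ if $\lambda\to\infty$.*

**(b)** *Let $1<\gamma\Delta\le2$. Then*
$$\mathcal R_n\to1\ \text{ if }\ \limsup\frac{\lambda}{\ln n}<2(\gamma\Delta-1),\qquad \mathcal R_n\to0\ \text{ if }\ \liminf\frac{\lambda}{\ln n}>2(\gamma\Delta-1).$$

**(c)** *Let $\gamma\Delta>2$. Then $\mathcal R_n\to1$ if $n\theta^\Delta\to0$, and $\mathcal R_n\to0$ if $n\theta^\Delta\to\infty$.*

The upper bounds are given in Section 4. The lower bounds come from the next result, in which $\mathbb P_{1,\theta}$ is the stochastic block model.

**Proposition 3.2.** *If $\lambda\to0$, then $\mathrm{TV}(\mathbb P_{1,\theta},\mathbb P_{1,0})\to0$. If $n\theta^\Delta\to0$ or $\limsup\lambda/\ln n<2(\gamma\Delta-1)$, then $\mathrm{TV}(\mathbb P_{1,\theta},\mathbb P_{K_{\rm br},0})\to0$.*

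**Remark 3.3.** In the stochastic block model, almost exact recovery is possible when $\lambda\to\infty$, and exact recovery when $\liminf\lambda/\ln n>2$; see [17]. The threshold in (b) thus reaches the exact recovery threshold at $\gamma\Delta=2$. In (c), detection requires $\lambda\gg n^{\gamma-2/\Delta}$.

**Remark 3.4.** Theorem 3.1 is unchanged if the alternative is restricted to $\mathcal G_\Delta$, or to $K\equiv1$. It also holds when the null is restricted to graphons on $[0,1]$ that are $(1/\Delta)$-Hölder with constant one in each variable. Indeed, the quantile function of $\mu$ turns the bridge into such a graphon.

## 4. Testing algorithm

For vectors indexed by a set of nodes $U$, we use the normalized inner product $\langle s,s'\rangle=|U|^{-1}\sum_ws_ws'_w$, its norm $\|s\|$, and $\|s\|_1=\langle|s|,1\rangle$. We call $s\in\mathbb R^U$ a *probe*. Its *vote* at a node $v\notin U$ is
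$$\hat g_s(v)=\frac{\langle A_v,s\rangle}{\rho\theta\hat d_v},$$
where $A_v=(A_{vw})_{w\in U}$ and $\hat d_v$ estimates $d(X_v)$.

Under the alternative, the true labels form a probe whose votes have means close to $\pm1$, whatever the geometry. Under the null, mean votes that take both signs must pass through zero. The test therefore looks for a probe with no more votes near zero than noise explains.

### 4.1. Parameters

Let $\kappa=\min\{\gamma,1-\gamma\}/20$ and $\zeta=n^{-\kappa}$. Fix an odd integer $k\ge3/\kappa$ and a small $\varepsilon\in(0,\kappa]$, and put
$$c_0=\frac1{4M^2},\qquad \eta=\lambda^{-1/4}+\zeta,\qquad Q=n^{1+\varepsilon}e^{-(1-10\varepsilon)\lambda/2}.$$
Let $\delta_1=\eta^{1/3}$ and $\delta_{t+1}=\delta_t^{1.1}$, and let $T$ be the last index with $\delta_T\ge n^{-0.6\gamma}$. When $\lambda\to\infty$, we have $T=O(\ln\ln n)$.

Partition the nodes into:

- sets $R,S,S',F$ of size $\lfloor\varepsilon n\rfloor$;
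- sets $I_1,J_1,\dots,I_T,J_T$ of size $N=\lfloor\varepsilon n/(2T)\rfloor$;
- a remainder $B$.

For $v\notin R$, let $\hat d_v$ be $\sum_{w\in R}A_{vw}/(\rho|R|)$, clipped to $[1/2,2M]$.

### 4.2. Labelling, filtering and counting

Let $\psi(t)$ be the multiple of $\int_0^t\cos^k(\pi r/2)\,\mathrm dr$ with $\psi(1)=1$. It is a finite sum $\psi(t)=\sum_j\psi_je^{i\omega_jt}$ whose frequencies are odd multiples of $\pi/2$. It satisfies
$$\psi(t+2)=-\psi(t),\qquad\psi(\pm1)=\pm1,\qquad\psi^{(l)}(\pm1)=0\quad(1\le l\le k).\tag{1}$$
The first identity ensures that $\psi(\sigma+b)$ averages to zero over $\sigma=\pm1$ for every offset $b$.

For a probe $s\in\mathbb R^U$, let $\mathtt{Label}(s,V)$ be the real vector
$$y_v=\sum_j\psi_j\prod_{w\in U}\Big(1+\frac{i\omega_jA_{vw}s_w}{\rho\theta|U|\hat d_v}\Big),\qquad v\in V.\tag{2}$$
This estimates $\psi$ of the mean vote.

For disjoint sets $U,J$, define $\mathsf A_{JU}:\mathbb R^U\to\mathbb R^J$ by $(\mathsf A_{JU}s)_v=\langle A_v,s\rangle/\rho$. For $y\in\mathbb R^{I_t}$, let $\mathtt{Filter}_t(y)$ be the minimizer of
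$$\|s-y\|^2+\delta_t\theta^{-2}\|\mathsf A_{J_tI_t}s\|^2\qquad\text{subject to }\|s\|_\infty\le\rho\theta N.\tag{3}$$
This damps the directions in which the geometry is much stronger than the communities.

Finally, let $m=k+1$, which is even. Give the pairs in $F\times B$ independent colors, with probability $\pi_0=1-\varepsilon$ for color $0$ and $\pi_i=\varepsilon/(2m)$ for $i=1,\dots,2m$. For $y\in\mathbb R^B$ and $v\in F$, let $\hat g^{(i)}$ be the vote $\hat g_y(v)$ computed from the pairs of color $i$ and divided by $\pi_i$. Put
$$Z_v=\mathbb 1\{|\hat g^{(0)}|\le2\varepsilon\},\qquad Y_v=Z_v\cdot\Big[\prod_{i=1}^m\big(1-\hat g^{(2i-1)}\hat g^{(2i)}\big)\Big],$$
where the bracket denotes clipping to $[-n^\varepsilon,n^\varepsilon]$. The product has almost zero mean at nodes that look intermediate only because of noise.

**Algorithm 1.**

1. Let $\mathcal S$ be the set of $s\in\{\pm1\}^S$ whose votes on $S'$ satisfy $\||\hat g_s|-1\|_1\le\eta$ and $|\langle\hat g_s,1\rangle|\le1/2$. Choose a maximal $\mathcal N\subseteq\mathcal S$ whose distinct members satisfy $\|\hat g_s-\hat g_{s'}\|_1>c_0$ on $S'$.
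2. For each $s\in\mathcal N$, set $s_0=s$ and $s_t=\mathtt{Filter}_t(\mathtt{Label}(s_{t-1},I_t))$ for $t\le T$. Let $y=\mathtt{Label}(s_T,B)$.
3. Retain $y$ if $\|y\|\le2$, $\|y\|_\infty\le n^\kappa$, and $\|\hat g_y-\hat g_s\|_1\le c_0/20$ on $S'$.
4. Output $1$ if some retained $y$ has $\sum_{v\in F}Z_v\le Q$ and $\sum_{v\in F}Y_v\le n^{2\varepsilon}\sqrt Q$. Otherwise output $0$.

**Theorem 4.1.** *Suppose that*
$$\frac{\lambda}{\ln\ln n}\to\infty,\qquad n\theta^\Delta\to\infty,\qquad\liminf\frac\lambda{2\ln n}>\min\{\gamma\Delta-1,1\}.$$
*Then, for sufficiently small fixed $\varepsilon$, both error probabilities of Algorithm 1 tend to zero, uniformly over $\mathcal G_\Delta$ and $\mathcal K$ respectively.*

**Proposition 4.2.** *If $\gamma\Delta<1$, $\lambda\to\infty$ and $\lambda\le\ln n$, then the same conclusion holds for a variant of Algorithm 1 with boundedly many rounds.*

Since $n\theta^\Delta=\lambda^{\Delta/2}n^{1-\gamma\Delta/2}$, these two results and Proposition 3.2 imply Theorem 3.1.

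## 5. Proof of Proposition 3.2

Let $\xi_{vw}=(A_{vw}-\rho)/(1-\rho)$. An edge with probability $\rho(1+t)$ has density $1+t\xi_{vw}$ relative to one with probability $\rho$.

The first claim is the usual second moment calculation [2]. With $\lambda'=\lambda/(1-\rho)$, the second moment of $\mathrm d\mathbb P_{1,\theta}/\mathrm d\mathbb P_{1,0}$ is at most
$$\mathbb E\exp\Big(\frac{\lambda'}{2n}\Big(\sum_v\sigma_v\Big)^2\Big)\le(1-\lambda')^{-1/2}\to1 .$$

For the bridge, let $H$ be the set of nodes with positions in $(-1,1)$. Given $H=\emptyset$, the graph has law $\mathbb P_{1,\theta}$. This settles the case $n\theta^\Delta\to0$.

Now assume that $\limsup\lambda/\ln n<2(\gamma\Delta-1)$. Then $\theta\to0$, $\gamma\Delta>1$ and $p\le n^{-\gamma\Delta/2+o(1)}$. For some $c>0$, it follows that $|H|\le h:=n^{1/2-c}$ with probability $1-o(1)$. Note that $h^2\rho\theta^2\to0$.

Let $P$ be the joint law of the graph and its labels in the stochastic block model. For $v\in H$, define
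$$\Lambda_v(x)=\prod_{w\notin H}(1+\theta x\sigma_w\xi_{vw}),\qquad\ell_v^H=\frac{\int_{-1}^1\Lambda_v(x)\,\mathrm dx}{\Lambda_v(1)+\Lambda_v(-1)},\qquad L_H=\prod_{v\in H}\ell^H_v .$$
Given the labels outside $H$, the factor $\ell_v^H$ changes the law of the edges from $v$ to $H^c$ into that of a bridge node. Thus $L_HP$ is a probability measure under which all edges not inside $H$ have the same joint law as for the bridge given $H$.

In both models, the edges inside $H$ are conditionally independent with probabilities $\rho(1+O(\theta))$. Replacing them by independent edges of probability $\rho$ costs $O(\sqrt{h^2\rho\theta^2})$ in total variation when $|H|\le h$. It therefore suffices to show that $L=\mathbb E_H[L_H\mathbb 1\{|H|\le h\}]$ tends to $1$ in $L^2(P)$.

**Lemma 5.1.** *Given the labels outside $H$, we have $\mathbb E_P(\ell_v^H)^2\le\chi:=2e^{(1+o(1))\lambda/2}$, uniformly in $H$.*

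*Proof.* Let $\mathbb E_0$ refer to independent edges of probability $\rho$. By Jensen's inequality,
$$\mathbb E_P(\ell_v^H)^2\le\sup_{|x|\le1}\mathbb E_0\frac{2\Lambda_v(x)^2}{\Lambda_v(1)+\Lambda_v(-1)}\le\sup_{|x|\le1}\mathbb E_0\frac{2\Lambda_v(x)^2}{\Lambda_v(1)^{(1+x)/2}\Lambda_v(-1)^{(1-x)/2}} .$$
The last ratio factorizes over $w$. With $t=\theta\sigma_w\xi_{vw}$, each factor is $1+xt+\frac12(1-x^2)t^2+O(|t|^3)$. Its mean is at most $1+(1+o(1))\rho\theta^2/2$. ∎

**Lemma 5.2.** *If $|H|,|H'|\le h$, then $\mathbb E_PL_HL_{H'}\le(1+o(1))\chi^{|H\cap H'|}$.*

*Proof.* Let $U=H\cup H'$ and consider a pair $e\subset U$. The variable $\xi_e$ enters at most one factor of $L_H$ and one of $L_{H'}$. As a function of $\xi_e$, each is proportional to $(1+a\xi_e)/(1+b\xi_e)$ with $|a|,|b|\le\theta$. Hence
$$L_HL_{H'}=(L_HL_{H'})\big|_{\xi_e=0}\,\big(1+a'\xi_e+O(\theta^2\xi_e^2)\big),$$
where $|a'|\le4\theta$ and $a'$ does not depend on $\xi_e$.

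Given all labels and all other edges, $\mathbb E\xi_e=O(\rho\theta)$ and $\mathbb E\xi_e^2=O(\rho)$. Setting these variables to zero one at a time therefore changes the expectation by a factor $\exp(O(h^2\rho\theta^2))=1+o(1)$.

What remains is $\prod_{v\in H}\ell_v^U\prod_{v\in H'}\ell_v^U$. Given the labels outside $U$, the $\ell_v^U$ are independent with mean one. Apply Lemma 5.1. ∎

We conclude that
$$\mathbb E_PL^2\le(1+o(1))(1+p^2\chi)^n=1+o(1),$$
because $np^2\chi\le n^{1-\gamma\Delta+\lambda/(2\ln n)+o(1)}\to0$. Since $\mathbb E_PL\to1$, the proposition follows. ∎

## 6. Proof of Theorem 4.1

Under the alternative, we show that one candidate is refined into almost unbiased labels. Under the null, we show that there are few candidates with few intermediate nodes, so that a union bound applies.

### 6.1. Preliminaries

Constants may depend on $\gamma,M,\Delta,c_*,k,\varepsilon$, but not on the geometry or the round. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability, and *with high probability* (w.h.p.) if that probability is $o(1)$.

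A property holds for *typical* $x$ if it fails on a set of negligible measure. By Fubini's theorem and Markov's inequality, a property that holds w.o.p. uniformly for each fixed $x$ holds w.o.p. for typical $x$.

Put $\zeta_1=n^{-0.45\gamma}\le\zeta$. We use throughout that
$$N\ge n/\ln n,\qquad N\rho\theta^2\to\infty,\qquad\theta\ge n^{-\gamma/2}.$$

For $s\in\mathbb R^U$, write $K_x=(K(x,X_w))_{w\in U}$ and
$$u_s(x)=\frac{\langle K_x,\sigma s\rangle}{d(x)},\qquad b_s(x)=\frac{\langle K_x,s\rangle}{\theta d(x)},$$
where products of vectors are entrywise. The *response* of $s$ is $g_s(x,\sigma)=\sigma u_s(x)+b_s(x)$ under the alternative and $g_s=b_s$ under the null. Given the types and $\hat d_v$, the vote of a fixed probe has mean
$$\tilde g=g_s(z_v)\,d(X_v)/\hat d_v.\tag{4}$$
Define also $(\mathsf K_{JU}s)_v=\langle K_{X_v},s\rangle$.

**Lemma 6.1.** *Let $U,J$ be disjoint sets of comparable sizes, both at least $N$.*

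1. *If $\|a\|\le C$ and $(\xi_w)_{w\in U}$ are independent and centered, with $\mathbb E|\xi_w|^p\le C_p$ for every $p$, then $|\langle a,\xi\rangle|\le n^{\kappa-1/2}\le\min\{\zeta_1,\theta\zeta\}$ w.o.p.*
2. *We have $|\hat d_v-d(X_v)|\le\zeta_1$ w.o.p., and $\mathbb E|\hat d_v-d(X_v)|\le C/\sqrt{n\rho}$.*
3. *With probability $1-O(1/N)$, we have $\|\mathsf A_{JU}-\mathbb E[\mathsf A_{JU}\mid z]\|\le C/\sqrt{\rho|U|}$, and hence $\|\mathsf A_{JU}-\mathsf K_{JU}\|\le C\theta$.*
4. *W.o.p., $\int\langle K_x,f\rangle^2\,\mathrm d\mu(x)\le2\|\mathsf K_{JU}f\|^2+\theta^2\|f\|^2$ for all $f\in\mathbb R^U$.*

*Proof.* Item 1 follows from the Marcinkiewicz–Zygmund and Markov inequalities. For item 2, the number of neighbors of $v$ in $R$ is binomial with mean $\rho|R|d(X_v)$, given $z_v$.

Item 3 follows from [18, Theorem 5.2]. That theorem gives $\|A-\mathbb EA\|\le C\sqrt{lq}$ with probability $1-1/l$ for a graph on $l$ nodes with independent edges of probability at most $q\ge(\ln l)/l$.

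For item 4, condition on the positions in $U$. The operators $K_{X_v}\otimes K_{X_v}+\theta^2\mathrm{Id}$, $v\in J$, are independent. After conjugation to have mean $\mathrm{Id}$, they have norm at most $L=1+M^2/\theta^2$. By the matrix Chernoff inequality [19, Theorem 1.1], their average is at least $\mathrm{Id}/2$ except with probability $|U|e^{-|J|/(8L)}$. ∎

Since $|g_s|\le C\|s\|/\theta$, items 2 and 3 imply that, w.h.p. under either hypothesis,
$$\|\hat g_s-g_s\|_1=o(\eta)\ \text{ on }S',\quad\text{uniformly over probes on }S\text{ or }B\text{ with }\|s\|\le2.\tag{5}$$

**Lemma 6.2.** *Condition on all types and edges outside $F$, and let $y$ be retained in step 3. For $v\in F$, condition also on $z_v$ and $\hat d_v$, and let $\tilde g$ be the mean (4) of the vote of $y$. Under either hypothesis:*

1. *$\mathbb EY_v\ge-n^{-2}$.*
2. *If $||\tilde g|-1|\le C\zeta$, then $|\mathbb EY_v|\le n^{-2}$.*
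3. *If $|\tilde g|\le3\varepsilon/2$, then $\mathbb EZ_v$ and $\mathbb EY_v$ are at least a constant $c>0$.*

*Proof.* Given the colors, the $\hat g^{(i)}$ are independent. Their conditional means are weighted sums of color indicators, with squared weights summing to $O(1/(n\theta^2))$. By Hoeffding's inequality, these means are within $\zeta$ of $\tilde g$ w.o.p.

Each $\hat g^{(i)}$ has variance $O(1/\lambda)$ and summands of size $O(n^{\kappa-\gamma/2})$. By Bernstein's inequality, it is within $\frac12\ln n$ of its mean w.o.p. If $|\tilde g|>\ln n$, then $Z_v=0$ w.o.p. Otherwise, clipping has a negligible effect, and up to a negligible error
$$\mathbb E[Y_v\mid\text{colors}]=\mathbb E[Z_v\mid\text{colors}]\prod_{i=1}^m\big(1-\tilde g^2+O(\zeta\ln n)\big).$$

If $|1-\tilde g^2|\le C\zeta\ln n$, the product is $o(n^{-2})$. If not, its factors have the same sign, so it is positive because $m$ is even. This proves items 1 and 2. Item 3 follows from the same formula and Chebyshev's inequality for $\hat g^{(0)}$. ∎

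### 6.2. Behavior under the alternative

**Lemma 6.3.** *W.h.p. some $s\in\mathcal N$ satisfies $\int|g_s-\sigma|\,\mathrm d\nu\le7\eta$, has $u_s(x)\in[1/2,2]$ for typical $x$, and has $\|\hat g_s-\sigma\|_1=o(1)$ on $S'$.*

*Proof.* Given the types in $S$, the maps $s\mapsto g_s(z_v)$, $v\in S'$, are independent linear functionals of norm $O(1/\theta)$. Apply symmetrization and the contraction principle [20, Theorem 4.12]. The averages of $||g_s|-1|$ and $|g_s-\sigma|$ over $S'$ then differ from their integrals by $O_{\mathbb P}(1/(\theta\sqrt n))=o_{\mathbb P}(\eta)$, uniformly over $\|s\|\le1$.

The true labels on $S$ satisfy $\mathbb E\int|g_\sigma-\sigma|\,\mathrm d\nu\le C/(\theta\sqrt n)$. By (5), they belong to $\mathcal S$ w.h.p. Maximality of $\mathcal N$ gives $s\in\mathcal N$ with
$$\int|u_s-1|\,\mathrm d\mu\le\int|g_s-\sigma|\,\mathrm d\nu\le c_0+o(1).$$

Let $f$ be the fraction of $S$ on which $s\ne\sigma$. Then
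$$0\le u_\sigma-u_s\le2Mf\qquad\text{and}\qquad\int(u_\sigma-u_s)\,\mathrm d\mu\ge2f/M.$$
It follows that $u_\sigma-u_s\le M^2c_0+o(1)\le1/3$. For typical $x$ we have $u_\sigma=1+o(1)$, and hence $u_s\in[1/2,2]$.

For $u\ge1/2$, considering the cases $|b|\le u$ and $|b|>u$ shows that
$$|u-1|+|b|\le3\big(||u+b|-1|+||u-b|-1|\big).$$
Therefore $\int|g_s-\sigma|\,\mathrm d\nu\le6\int||g_s|-1|\,\mathrm d\nu+o(\eta)\le7\eta$. The claim on $S'$ follows from the uniform estimates. ∎

We follow this candidate through step 2. At each use of $\mathtt{Label}$, we condition on the types and edges among the sets used earlier. The triples $(z_v,\hat d_v,y_v)$ of the new nodes are then independent and identically distributed.

Let $\bar y_v=\mathbb E[y_v\mid z_v,\hat d_v]$. We measure the quality of the labelling by its *bias* and its *defect*,
$$\beta(x)=\mathbb E[y_v\mid X_v=x],\qquad \mathcal D=\mathbb E|\bar y_v-\sigma_v| .$$
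Let $C_\psi=\sum_j|\psi_j|$. Call a probe *admissible* if $\|s\|\le4C_\psi$ and $\|s\|_\infty\le\rho\theta N$.

**Lemma 6.4 (Labelling).** *Let $s$ be admissible and let $\tilde g$ be as in (4).*

1. *Given $z_v$ and $\hat d_v$, every moment of $y_v$ is bounded, $\mathbb Ey_v^2\le(1+o(1))C_\psi^2$, and $\operatorname{Var}y_v=o(1)$.*
2. *We have $|\bar y_v-\psi(\tilde g)|\le C\zeta$ and $|\bar y_v-\sigma_v|\le C\min\{1,|\tilde g-\sigma_v|+\zeta\}^k$.*
3. *For typical $x$, we have $|\beta(x)|\le C|u_s(x)-1|+C\zeta_1(1+|b_s(x)|)$.*

*Items 1 and 2 hold for any $\hat d_v\in[1/2,2M]$ computed from the edges between $v$ and $R$.*

*Proof.* Put $t_w=s_w/(\rho\theta|U|\hat d_v)$, so that $|t_w|\le2$. Let $p_w$ be the conditional probability of the edge $vw$. The $2p$-th absolute moment of a product in (2) is
$$\prod_w\Big(1+p_w\big((1+\omega_j^2t_w^2)^p-1\big)\Big)\le\exp\Big(\frac{C_p}{N\rho\theta^2}\Big)=1+o(1).$$
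Its mean is $\prod_w(1+i\omega_jx_w)$ with $x_w=p_wt_w$, and this has modulus at least one. Item 1 follows.

Note that $\sum_wx_w=\tilde g$ and $\sum_wx_w^2\le C/(N\theta^2)\le\zeta^2$. Define
$$\Theta(t)=\prod_w(1+tx_w)e^{-tx_w}=\sum_{l\ge0}a_lt^l .$$
Since $|(1+z)e^{-z}|\le e^{|z|^2/2}$, Cauchy's estimate on $|t|=1/\zeta$ gives $|a_l|\le2\zeta^l$. Moreover $a_0=1$, and
$$\bar y_v=\sum_j\psi_je^{i\omega_j\tilde g}\,\Theta(i\omega_j)=\sum_{l\ge0}a_l\psi^{(l)}(\tilde g).\tag{6}$$
Item 2 follows from $\|\psi^{(l)}\|_\infty\le C^{l+1}$ and Taylor's theorem at $\sigma_v$, using (1).

For item 3, compare (6) for the types $(x,1)$ and $(x,-1)$. By Lemma 6.1, we may assume that both degree estimates are within $\zeta_1$ of $d(x)$. The two values of $\tilde g$ differ by
$$2+O\big(|u_s-1|+\zeta_1(1+|b_s|)\big).$$
The two values of $x_w$ differ by $O((\theta+\zeta_1)|s_w|/(\theta|U|))$, and the derivative of $\ln\Theta(i\omega_j)$ in $x_w$ is $O(|x_w|)$. The two values of $\Theta(i\omega_j)$ thus differ by $O((\theta+\zeta_1)/(N\theta^2))=O(\zeta_1)$. Since $e^{2i\omega_j}=-1$, the two sums cancel up to the stated error. ∎

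**Lemma 6.5 (Filtering).** *Let $y$ be the labelling of $I_t$ by an admissible probe, and write $\delta=\delta_t$. Suppose that $\|\beta\|_{L^2(\mu)}\le\delta^{1.05}$. Then, with probability $1-O(\delta^{0.1}+\zeta)$, the probe $s=\mathtt{Filter}_t(y)$ is admissible and satisfies, for typical $x$,*
$$|u_s(x)-1|\le C(\mathcal D+\delta+\zeta_1),\qquad|b_s(x)|\le b_1(x)+\zeta,$$
*where $b_1\ge0$ and $\|b_1\|_{L^2(\mu)}\le C\delta^{1/2}$.*

*Proof.* Drop the subscripts $J_tI_t$, and let $\mathsf E=\mathsf A-\mathsf K$ and $\tau=\theta\delta^{-1/2}$. We compare $s$ with the ideal filter
$$s^\circ=\Pi y,\qquad\Pi=(\mathrm{Id}+\tau^{-2}\mathsf K^*\mathsf K)^{-1}.$$
Note that $\|\mathsf K\Pi\|\le\tau$, $\|\mathsf K\Pi f\|\le\|\mathsf Kf\|$, and $0\preceq\mathrm{Id}-\Pi\preceq\tau^{-2}\mathsf K^*\mathsf K$.

*The ideal filter is feasible.* Write $y=\beta+\xi$, where $\beta$ now also denotes the vector $(\beta(X_w))_w$. Markov's inequality gives $\|\beta\|\le\delta$ with probability at least $1-\delta^{0.1}$. Given the positions in $I_t\cup J_t$, the $\xi_w$ are independent and centered. Hence, w.o.p.,
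$$\|\mathsf K\xi\|\le\theta,\qquad\|y\|\le2C_\psi,\qquad\|y\|_\infty\le n^\kappa.$$
It follows that $\|\mathsf Ks^\circ\|\le\tau\delta+\theta\le2\theta$. Since $s^\circ=y-\tau^{-2}\mathsf K^*\mathsf Ks^\circ$, we get $\|s^\circ\|_\infty\le n^\kappa+2M/\theta\le\rho\theta N$.

*The two filters are close.* Comparison with zero in (3) gives $\|s\|\le2\|y\|$, so $s$ is admissible. Comparison with $s^\circ$ shows that $h=s-s^\circ$ satisfies
$$\|h\|^2+\tau^{-2}\|\mathsf Ah\|^2\le2\tau^{-2}\,\|\mathsf K^*\mathsf Es^\circ+\mathsf E^*\mathsf As^\circ\|\,\|h\|.\tag{7}$$
Since $\|\mathsf E\|\le C\theta$, we have $\|\mathsf E^*\mathsf As^\circ\|\le C\theta^2$.

Next, condition on $y$, the types in $I_t$ and the positions in $J_t$. These determine $s^\circ$. The entries of $\mathsf Es^\circ$ are then independent and centered, because the labels in $J_t$ are still uniform. Their variances are at most $C(\theta^2+1/(N\rho))\le C\theta^2$. Thus $\mathbb E\|\mathsf K^*\mathsf Es^\circ\|^2\le C\theta^2/N$, and this norm is at most $\theta^2$ with probability $1-O(\zeta)$. Now (7) gives
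$$\|h\|\le C\delta,\qquad\|\mathsf Kh\|\le\|\mathsf Ah\|+C\theta\|h\|\le C\theta\delta^{1/2}.$$

*The response.* Let $b_1(x)=\theta^{-1}|\langle K_x,h+\Pi\beta\rangle|$. Lemma 6.1(4) gives $\|b_1\|_{L^2(\mu)}\le C\delta^{1/2}$. The rest of $|b_s(x)|$ is at most $\theta^{-1}|\langle\Pi K_x,\xi\rangle|$, which is at most $\zeta$ for typical $x$ by Lemma 6.1(1).

Finally,
$$d(x)u_s(x)=\langle\sigma K_x,y\rangle+\langle\sigma K_x,h-(\mathrm{Id}-\Pi)\beta\rangle-\langle\sigma K_x,(\mathrm{Id}-\Pi)\xi\rangle .$$
For typical $x$, the first term is $d(x)+O(\mathcal D+\zeta_1)$. The second is $O(\delta)$. The third has absolute value at most $\tau^{-2}\|\mathsf K(\sigma K_x)\|\,\|\mathsf K\xi\|\le\delta$, again by Lemma 6.1(1). ∎

**Lemma 6.6.** *W.h.p. the candidate from Lemma 6.3 produces a retained $y$ such that, for typical $x$ and both signs $\sigma$,*
$$|g_y(x,\sigma)-\sigma|\le C\zeta,\qquad\langle K_x,y^2\rangle\le d(x)+o(1).$$

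*Proof.* Call a labelling *$\delta$-accurate* if $\|\beta\|_{L^2(\mu)}\le\delta^{1.05}$ and $\mathcal D\le\delta^{3/4}$. By Lemmas 6.3 and 6.4, the first labelling has $\mathcal D\le C\eta$. Since $\beta$ is bounded and $\|\beta\|_{L^1(\mu)}\le\mathcal D$, it is $\delta_1$-accurate.

Suppose that the labelling of $I_t$ is $\delta$-accurate, where $\delta=\delta_t\ge n^{-0.6\gamma}$. Then $\zeta_1\le\delta^{3/4}$ and $\zeta^k\le\delta^2$. Apply Lemma 6.5 and then Lemma 6.4. Outside an event of negligible probability, the next labelling satisfies
$$|\bar y_v-\sigma_v|\le C\min\{1,b_1(X_v)\}^k+C\delta^2 .$$
Its defect is therefore at most $C\delta$.

For typical $x$, its bias obeys both this bound and $|\beta|\le C\delta^{3/4}(1+b_1)$. Since $k\ge15$, we have $\min\{\delta^{3/4},b_1^k\}\le\delta^{0.7}b_1$. Treating $b_1\le1$ and $b_1>1$ separately gives
$$|\beta|\le C\delta^{0.7}b_1+C\delta^2,\qquad\text{so that}\qquad\|\beta\|_{L^2(\mu)}\le C\delta^{1.2}.$$
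The next labelling is thus $\delta^{1.1}$-accurate for large $n$. The failure probabilities sum to $O(\sum_{t\le T}(\delta_t^{0.1}+\zeta))=o(1)$.

Consequently, the labelling of $B$ has $\|\beta\|_{L^2(\mu)}\le n^{-0.6\gamma}\le\theta\zeta$ and $\mathcal D\le\zeta$. It also has $\mathbb E(y_v-\sigma_v)^2=o(1)$, by Lemma 6.4(1). Lemma 6.1(1) gives the two claimed estimates w.o.p. for each fixed $x$, and the norm conditions of step 3 hold w.o.p.

The estimates apply in particular at the positions of $S'$, on which we have conditioned. The last condition of step 3 then follows from (5) and Lemma 6.3. ∎

### 6.3. Behavior under the null

**Lemma 6.7.** *Under $\mathbb P_{K,0}$ with $K\in\mathcal G_\Delta$, the following holds w.h.p. Every retained $y$ has an index $j(y)\ge1$, determined by the types and edges outside $F$, such that*
$$\mu\{|g_y|\le\varepsilon\}\ge c\,j(y)\,\theta^\Delta .$$
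*For each $j$, at most $C^j$ members of $\mathcal N$ produce a retained vector of index $j$.*

*Proof.* Let $r=\varepsilon\theta/12$ and choose a maximal set of *centers* with pairwise $\varrho$-distances greater than $r$. The balls of radius $r/2$ around them are disjoint, and each has measure at least $c\theta^\Delta$. There are thus polynomially many centers.

The closed balls of radius $r$ cover $\mathcal X$. By Assumption 2.1, joining centers at distance at most $2r$ gives a connected graph. Fix a rooted spanning tree of it.

If $\varrho(x,x')\le2r$, then Bernstein's inequality gives $\|K_x-K_{x'}\|\le3r$ on $B$ w.o.p., since $n\theta^2\ge n^{1-\gamma}$. We may therefore assume this bound for:

- the endpoints of every tree edge;
- each $X_v$, $v\in S'$, and its nearest center;
- each center and at least half, in measure, of its ball of radius $r/2$.

On each such pair, the function $f_y(x)=\theta^{-1}\langle K_x,y\rangle=d(x)g_y(x)$ changes by at most $\varepsilon/2$. This holds simultaneously for all $\|y\|\le2$.

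Let $j(y)$ be the number of tree edges across which the sign of $f_y$ changes, counting zero as positive. At the child endpoint of such an edge, $|f_y|\le\varepsilon/2$. Hence $|g_y|\le\varepsilon$ on half of its ball. Different edges have different children, which proves the measure bound.

For $v\in S'$, let $P_y(v)$ be the sign of $f_y$ at the center nearest to $X_v$. It agrees with the sign of $g_y(X_v)$ when $|g_y(X_v)|>\varepsilon$. Thus $|P_y-g_y|\le2||g_y|-1|$ on $S'$. If $y$ is retained and comes from $s$, then (5) gives
$$\|P_y-\hat g_s\|_1\le3c_0/20+o(1)\le c_0/4 .$$
By step 1, $P_y$ is not constant, so $j(y)\ge1$. Moreover, the patterns of distinct members of $\mathcal N$ are at distance at least $c_0/2$.

Order $S'$ according to a depth-first traversal of the tree. A pattern of index $j$ has at most $2j$ sign changes in this order. Divide $S'$ into $l=\lceil40j/c_0\rceil$ consecutive blocks of nearly equal size, some possibly empty, and record the first sign in each. Two patterns of index $j$ with the same record differ in at most $4j$ blocks, and in at most $|S'|/l$ places in each. Their distance is then at most $8j/l<c_0/2$. So there are at most $2^l\le C^j$ such members of $\mathcal N$. ∎

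### 6.4. Proof of the consistency guarantee

*The alternative.* Condition on everything outside $F$, and let $y$ be as in Lemma 6.6. For a typical position and an accurate degree estimate, $\hat g^{(0)}$ has mean $\sigma_v+O(\zeta)$. Its summands are $O(n^\kappa\theta/\lambda)$. Since $|B|\ge(1-5\varepsilon)n$ and $d\ge1$, its variance is at most
$$\frac{1+\theta+o(1)}{(1-6\varepsilon)\lambda}.$$

If $\theta\le n^{-2\kappa}$, Bernstein's inequality bounds the probability of $Z_v=1$ by $e^{-(1-10\varepsilon)\lambda/2}$. If $\theta>n^{-2\kappa}$, it shows that this probability is negligible. In both cases $\mathbb E\sum_vZ_v\le n^{-\varepsilon}Q+o(1)$. The sum is an integer, so it is at most $Q$ w.h.p.

If $Q<1$, all $Y_v$ then vanish. If $Q\ge1$, then $\sum_vY_v$ has mean $o(1)$ by Lemma 6.2 and variance at most $n^{2\varepsilon}Q$. Chebyshev's inequality gives $\sum_vY_v\le n^{2\varepsilon}\sqrt Q$ w.h.p. Thus the algorithm outputs $1$.

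*The null.* Choose $\varepsilon$ so small that, for large $n$,
$$Q<1\qquad\text{or}\qquad n\theta^\Delta\ge n^{3\varepsilon}\sqrt Q.\tag{8}$$
To see that this is possible, put $r=\lambda/(2\ln n)$, so that $Q=n^{1+\varepsilon-(1-10\varepsilon)r}$. If $\gamma\Delta\ge2$, then $\liminf r>1$ gives the first option. Otherwise, $\liminf r>\gamma\Delta-1$ and $(n\theta^\Delta)^2\ge n^{2-\gamma\Delta}$ give the second.

Condition on everything outside $F$ and consider a retained $y$ of index $j$. The pairs $(Z_v,Y_v)$, $v\in F$, are independent. By Lemmas 6.2 and 6.7, both $\sum_vZ_v$ and $\sum_vY_v$ have mean at least $cjn\theta^\Delta$.

Suppose first that $Q<1$ or $\mathbb E\sum_vZ_v\ge2Q$. Passing step 4 then requires $\sum_vZ_v$ to be at most half its mean. This has probability at most $\exp(-cjn\theta^\Delta)$.

Otherwise, (8) shows that $\sum_vY_v$ has mean at least $cjn^{3\varepsilon}\sqrt Q$. Its variance is at most $2n^{2\varepsilon}Q$, and its summands are bounded by $n^\varepsilon$. By Bernstein's inequality, it is at most $n^{2\varepsilon}\sqrt Q$ with probability at most $\exp(-cjn^{2\varepsilon})$.

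By Lemma 6.7, the probability of output $1$ is therefore at most
$$o(1)+\sum_{j\ge1}C^j\exp\big(-cj\min\{n\theta^\Delta,n^{2\varepsilon}\}\big)\to0 .\tag{9}$$
This proves Theorem 4.1. ∎

## 7. Proof of Proposition 4.2

The condition $\lambda/\ln\ln n\to\infty$ was needed only to ensure that $N\rho\theta^2\to\infty$. It thus suffices to make $T$ bounded. We do this by reaching polynomial accuracy in two labellings. In these, $\hat d_v$ is replaced by a guess for $d(X_v)u_s(X_v)$.

*The variant.* Let $h=n^{-\varepsilon/3}$. Choose a maximal subset $\mathcal A$ of $\{a\in\mathbb R^R:\|a\|\le4C_\psi\}$ that is $h$-separated in the seminorm $\|\mathsf A_{S'R}\,a\|$. The operator $\mathsf K_{S'R}$ has Hilbert–Schmidt norm at most $M$, and $\theta=o(h)$. By Lemma 6.1(3), $\mathsf A_{S'R}$ has $O(h^{-2})$ singular values above $h/(16C_\psi)$. A volume bound gives $|\mathcal A|^2\le\exp(n^\varepsilon)$ w.h.p. under either hypothesis.

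When labelling $I_1$ and $I_2$, replace $\hat d_v$ by $\check d_v=\langle A_v,a\rangle/\rho$, clipped to $[1/2,2M]$. Try every pair of guesses $a\in\mathcal A$. Use the schedule
$$\delta_1=h^{1/5},\qquad\delta_2=h^{1/10},\qquad\delta_{t+1}=\delta_t^{1.1}\quad(t\ge2),$$
so that $T=O(1)$.

*The null.* The sum in (9) is multiplied by at most $\exp(n^\varepsilon)$. It still tends to zero, since $n\theta^\Delta\ge\sqrt n$.

*The alternative.* Consider an admissible probe $s$ on $U\in\{S,I_1\}$ with $\|b_s\|_{L^1(\mu)}\le1$ and $u_s\in[1/2,2]$ for typical $x$. We claim that some guess gives
$$\|\beta\|_{L^2(\mu)}\le Ch^{1/4},\qquad\mathcal D\le Ch^{1/2}+C\|b_s\|_{L^1(\mu)}.\tag{10}$$

Define $\mathbb K_U:\mathbb R^U\to L^2(\mu)$ by $(\mathbb K_Uf)(x)=\langle K_x,f\rangle$. The operators $\mathbb K_U\mathbb K_U^*$ and $\mathbb K_R\mathbb K_R^*$ are averages of independent bounded rank-one operators with a common mean. By a second moment bound, they differ by at most $n^{-1/4}$ in Hilbert–Schmidt norm w.h.p. The images of the two unit balls have support functions $\|\mathbb K_U^*\cdot\|$ and $\|\mathbb K_R^*\cdot\|$, so their Hausdorff distance is at most $n^{-1/8}\le h$.

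Since $du_s=\mathbb K_U(\sigma s)$, maximality of $\mathcal A$ and Lemma 6.1(3)–(4) give $a\in\mathcal A$ with $\|\mathbb K_Ra-du_s\|_{L^2(\mu)}\le Ch$. For this guess,
$$\mathbb E|\check d_v-d(X_v)u_s(X_v)|\le Ch.$$

For typical positions, $\tilde g=(\sigma_v+b_s/u_s)\,du_s/\check d_v$, and (1) gives $\psi(\sigma_v+b_s/u_s)=\sigma_v\psi(1+b_s/u_s)$. Hence, by Lemma 6.4(2),
$$\big|\bar y_v-\sigma_v\psi(1+b_s/u_s)\big|\le C\zeta+C\min\big\{1,\ |\check d_v-du_s|\,(1+|b_s|)\big\}.$$
By $\min\{1,t\}\le\sqrt t$ and the Cauchy–Schwarz inequality, the right side has mean $O(h^{1/2})$. The term $\sigma_v\psi(1+b_s/u_s)$ is centered given $X_v$ and lies within $C|b_s|$ of $\sigma_v$. Since $\beta$ is bounded, (10) follows.

Apply (10) to the candidate from Lemma 6.3. The labelling of $I_1$ then has bias at most $\delta_1^{1.05}$ and defect $o(1)$. By Lemma 6.5, the filtered probe has $u_s=1+o(1)$ for typical $x$, and $\|b_s\|_{L^1(\mu)}\le Ch^{1/10}$. A second application of (10) shows that the labelling of $I_2$ is $\delta_2$-accurate. From there, Lemma 6.6 and Section 6.4 apply unchanged. ∎

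## 8. Conclusion

A connected geometry can imitate two communities well beyond the point where they become recoverable. The product $\gamma\Delta$ determines how far, and Theorem 3.1 gives the boundary.

Some questions remain. At $\gamma\Delta=1$, our bounds only place the critical $\lambda$ between a constant and $o(\ln n)$. For $\gamma\Delta<1$, we have not decided whether the threshold is exactly $\lambda=1$. We have also not treated dense graphs, nor shown that the boundary can be attained in polynomial time.
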